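\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ran}{Ran}

\title{Nonlinear difference-in-differences under parallel distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences methods prescribe how the gap between two groups evolves: it stays constant, or it is carried along by a monotone or cyclically monotone map. We show that it is enough to prescribe the size of the gap, provided that control units are observed in both periods and their transitory shocks are independent. If the distance between the outcome law of each subpopulation and that of the controls is the same in the two periods, then the counterfactual is identified. The distance may be any integral probability metric, outcomes may be discrete or multivariate, and the unobservable may have any dimension. No monotonicity, invertibility or completeness is required, and a map from one period to the next need not exist. For finitely many features, the solution is a Brenier map between two observable convex bodies. If distances may change by $\eps$, the identified set has diameter of order at most $\eps\sqrt{\log(1/\eps)}$, and this order is attained. We give an estimator that adapts to $\eps$. For kernel distances its sampling error is of order $n^{-1/4}$ in every dimension, which is optimal in the worst case.
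\end{abstract}

\section{Introduction}

A difference-in-differences study follows a treated group and a control group across an intervention. The outcomes that the treated group would have had without treatment are missing in the second period. They are reconstructed from an assumption about how the gap between the groups would have evolved.

The standard assumptions specify this evolution completely. The classical one keeps the gap in means constant. Its distributional version keeps the gap in distribution functions constant \citep{roth}. The changes-in-changes model of \citet{athey} moves both groups by a common increasing function. \citet{torous} extend that model to vector outcomes. They assume that the production functions of the two periods are cyclically comonotone, which makes the common trend the Brenier map between the two control laws.

The purpose of their extension is to allow multivariate heterogeneity without ranking the units. It leaves three difficulties. First, cyclical comonotonicity depends on the scales on which outcomes are measured, and other shape restrictions select other maps \citep{delara}. Second, the unobservable must be recoverable from the outcome. Third, outcomes must have densities, although the application in that paper concerns counts of employees. All three come from describing the trend as a map of a prescribed shape. This raises the question of how much must really be assumed about the trend.

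\medskip
\noindent\textbf{Our contribution.} We show that a two-period panel of controls determines the direction in which gaps move, so that only their size needs to be assumed. We call the assumption \emph{parallel distances}: each subpopulation is as far from the controls in the second period as it was in the first. The analyst chooses the distance, which may be total variation, the $1$-Wasserstein distance, a kernel distance, or a norm of the difference in means. The transitory shocks must be independent over time, but the persistent unobservable and the production functions are otherwise unrestricted.

The main result is Theorem~\ref{thm:main}. Parallel distances identify the counterfactual, and a violation of size $\eps$ leaves an identified set of diameter $O(\eps\sqrt{\log(1/\eps)})$. The constant depends only on the overlap between the groups. In particular, it does not depend on the dimension or on how well the outcomes measure the unobservable. The logarithmic factor cannot be removed.

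Three further results complete the picture. For finitely many features there is an explicit formula, in which Brenier's theorem is applied to test functions instead of outcomes (Theorem~\ref{thm:ot}). A group of linear trends permits uniformly consistent estimation only if it preserves a norm, so an assumption of this form is necessary (Proposition~\ref{prop:group}). Finally, the counterfactual can be estimated at the square root of the usual empirical process rate, and in general no faster (Propositions~\ref{prop:upper} and~\ref{prop:lower}).

\section{The Causal Model Behind Parallel Distances}

\subsection{A two-period model with unrestricted production functions}

Let $Y_t$ be the untreated outcome of a unit in period $t=0,1$. It takes values in a standard Borel space $\mathcal Y_t$, and the two spaces may differ. The persistent characteristics of the unit are collected in an unobservable $U$, also with values in a standard Borel space.

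\begin{assumption}\label{ass:latent}
We have $Y_t=h_t(U,\xi_t)$ for measurable functions $h_0,h_1$. The shocks $\xi_0,\xi_1$ are independent of each other and jointly independent of $U$ and group membership. The law of $U$ is $\nu$ among controls and $w^\star\nu$ among the treated, where $\|w^\star-1\|_{L^2(\nu)}\le\chi$.
\end{assumption}

We observe the joint law $P$ of $(Y_0,Y_1)$ among controls, with marginals $\mu_0,\mu_1$, and the law $\mu_0^\star$ of $Y_0$ among the treated. The target is the counterfactual law $\mu_1^\dagger$ of $Y_1$ among the treated. Causal effects follow by comparing it with the observed law of their treated outcomes. We write $\lambda(f)=\int f\,d\lambda$. Population expectations refer to the controls.

Apart from the overlap bound $\chi$, Assumption~\ref{ass:latent} restricts nothing by itself, since one may take $U=(Y_0,Y_1)$. It acquires content together with Assumption~\ref{ass:pd} below, which must hold for the same $U$. Some serial dependence can be absorbed in $U$. For example, two standard Gaussian shocks with correlation $c\ge0$ can be written as $\sqrt c\,\zeta+\sqrt{1-c}\,\xi_t$, and $\zeta$ then becomes part of $U$.

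\subsection{Restricting the size of the gap}

Fix a nonempty, convex and symmetric class $\F_t$ of measurable functions on $\mathcal Y_t$, which we call \emph{features}. We normalize so that each feature has variance at most one under $\mu_t$. The class defines an integral probability metric \citep{muller} through
\[
\|\lambda\|_{\F_t}=\sup_{f\in\F_t}\lambda(f).
\]
All functions bounded by one give the total variation norm. Up to scaling, Lipschitz functions give the $1$-Wasserstein distance, the unit ball of a reproducing kernel Hilbert space gives a kernel distance \citep{gretton}, and linear functions give a norm of the difference in means.

A \emph{subpopulation} is a law $w\nu$ for $U$, where $w\in L^2(\nu)$ is a probability density. Let $\mu_t^w$ be its outcome law in period $t$. Its \emph{gap} is $\mu_t^w-\mu_t$.

\begin{assumption}[Parallel distances up to $\eps$]\label{ass:pd}
For every subpopulation $w$,
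\[
\Bigl|\,\|\mu_1^w-\mu_1\|_{\F_1}-\|\mu_0^w-\mu_0\|_{\F_0}\Bigr|\le\eps\,\|w-1\|_{L^2(\nu)}.
\]
\end{assumption}

Requiring this for all subpopulations makes it a condition on outcomes that does not depend on who selects into treatment. \citet{ghanem} study parallel trends from this point of view. Write $Q_t(u)$ for the law of $Y_t$ given $U=u$. The following models satisfy Assumption~\ref{ass:pd}.

\begin{enumerate}
\item[(a)] \emph{Additive effects.} Let $Y_t=O_tU+c_t+\xi_t$ with unknown orthogonal matrices $O_t$ and vectors $c_t$. Then $\eps=0$ for the Euclidean distance between means. The two-way fixed effects model is the case $O_t=I$.
\item[(b)] \emph{Parallel distributions.} If $Q_1(u)-Q_0(u)$ does not depend on $u$, then $\eps=0$ whenever $\F_0=\F_1$.
\item[(c)] \emph{Changes-in-changes.} Let $Y_t=T_t(U+\xi_t)$ with identically distributed shocks and injective Borel maps $T_t$. Then $\eps=0$ for total variation. This additive form of the latent state is the one suggested by \citet{torous}.
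\item[(d)] \emph{Nearly equally informative outcomes.} Suppose that one Markov kernel carries every $Q_0(u)$ to within $\eps$ of $Q_1(u)$ in total variation, and another does the reverse. Kernels contract total variation, so Assumption~\ref{ass:pd} holds with the same $\eps$.
\end{enumerate}

Models (b) and (c) generally lead to different estimators. With total variation, Assumption~\ref{ass:pd} covers both, and the analyst need not choose between them. Condition (d) bounds the distance of \citet{lecam} between two experiments, and for $\eps=0$ it is equivalence in the sense of \citet{blackwell}. Assumption~\ref{ass:pd} is closer to the comparison of experiments through testing problems alone \citep{torgersen}. It is strictly weaker than (d), as Section~\ref{sec:types} shows.

Other approaches relax parallel trends in different ways. \citet{botosaru} identify time-varying transformations in panels with a scalar index and monotonicity. \citet{braun} dispense with monotonicity for invertible mechanisms by using covariates that shift the latent law. Methods based on repeated measurements allow rich unobservables, but use at least three measurements together with rank or completeness conditions \citep{hu,miao,deaner,ishimaru}. With a single proxy, which here is $Y_0$, existing options include a known error mechanism \citep{kuroki}, equal confounding on an additive or quantile scale \citep{sofer}, and selection on the untreated outcome itself \citep{park}. We know of no published result that identifies the counterfactual from a restriction on distances alone. Bounding the violation by $\eps$ follows the approach to sensitivity analysis of \citet{rambachan}.

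\section{Difference-in-Differences without a Trend Map}

For a feature $f\in\F_t$, let
\[
A_tf=\E[f(Y_t)\mid U]-\mu_t(f).
\]
This vector lies in the unit ball of $L^2_0(\nu)$, the space of square-integrable functions with mean zero. Assumption~\ref{ass:latent} gives
\begin{equation}\label{eq:basic}
\Cov\bigl(f(Y_0),g(Y_1)\bigr)=\langle A_0f,A_1g\rangle,
\qquad
(\mu_t^w-\mu_t)(f)=\langle w-1,A_tf\rangle .
\end{equation}
By the second identity, every $f\in\F_0$ and $g\in\F_1$ satisfy
\begin{equation}\label{eq:did}
\bigl|\mu_1^\dagger(g)-\bigl\{\mu_1(g)+\mu_0^\star(f)-\mu_0(f)\bigr\}\bigr|\le\chi\,\|A_0f-A_1g\|.
\end{equation}
The expression in braces is the classical difference-in-differences formula, with a different feature in each period. The next lemma says that each $g$ has a partner $f$ for which this formula is accurate. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:hausdorff}
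Under Assumptions~\ref{ass:latent} and~\ref{ass:pd}, the Hausdorff distance between $A_0\F_0$ and $A_1\F_1$ is at most $\eps$.
\end{lemma}

The difficulty is to find the partner. The data reveal the cross term in $\|A_0f-A_1g\|^2$, but they do not directly reveal either squared norm.

\subsection{An optimal transport formula for finitely many features}

With finitely many features and $\eps=0$, the missing norms can be recovered by the tool that \citet{torous} use.

\begin{theorem}[\citealp{brenier}; \citealp{mccann}]\label{thm:brenier}
Let $\alpha,\beta$ be probability measures on a Euclidean space, with $\alpha$ absolutely continuous. Some convex function has a gradient that pushes $\alpha$ to $\beta$. This gradient, called the Brenier map, is unique $\alpha$-almost everywhere.
\end{theorem}

Let $\F_t=\{\langle a,\phi_t\rangle:a\in K_t\}$, where $\phi_t:\mathcal Y_t\to\R^{d_t}$ and $K_t$ is a symmetric compact convex set with nonempty interior. For total variation on a finite set, $\phi_t$ is the vector of indicators and $K_t$ is a cube. Let $\Gamma=\Cov(\phi_0(Y_0),\phi_1(Y_1))$, a $d_0\times d_1$ matrix with pseudoinverse $\Gamma^+$. Let $\Pi$ be the orthogonal projection onto $\Ran\Gamma^\top$.

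\begin{theorem}\label{thm:ot}
Let Assumptions~\ref{ass:latent} and~\ref{ass:pd} hold with $\eps=0$, and let $\Sigma$ be the covariance matrix of $\E[\phi_1(Y_1)\mid U]$. Then $\Sigma=\Sigma\Pi$. Within $\Ran\Gamma^\top$, the map $\Sigma$ is the Brenier map from the uniform law on $\Pi K_1$ to the uniform law on $\Gamma^\top K_0$. Hence $\Sigma$ is identified, and so is
\[
\mu_1^\dagger(\phi_1)=\mu_1(\phi_1)+\Sigma\,\Gamma^+\bigl\{\mu_0^\star(\phi_0)-\mu_0(\phi_0)\bigr\}.
\]
\end{theorem}

Cyclical monotonicity does not have to be assumed here. It holds because $\Sigma$ is a covariance matrix. The theorem also gives an implication that can be checked on the controls without any earlier period: the Brenier map between the two bodies must be linear.

\subsection{Identification for arbitrary distances}

The argument above uses uniform laws, which do not exist for infinite-dimensional classes. It also gives no dimension-free bound when $\eps>0$. Our main theorem covers both cases. Put
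\[
\omega(\eps)=\eps\sqrt{\log(e/\eps)},\qquad\omega(0)=0.
\]
This function is continuous and increasing on $[0,1]$.

\begin{theorem}\label{thm:main}
Let $0\le\eps\le1/4$.
\begin{enumerate}
\item[(i)] Fix any outcome spaces and any classes $\F_0,\F_1$. If two models satisfy Assumptions~\ref{ass:latent} and~\ref{ass:pd} and generate the same $(P,\mu_0^\star)$, their counterfactuals satisfy
\[
\|\mu_1^\dagger-\tilde\mu_1^\dagger\|_{\F_1}\le11\,\chi\,\omega(\eps).
\]
In particular, if $\eps=0$, then $\mu_1^\dagger(g)$ is identified for every $g\in\F_1$.
\item[(ii)] For total variation and every $\chi\le1$, there are two such models on finite spaces with
\[
\|\mu_1^\dagger-\tilde\mu_1^\dagger\|_{\F_1}\ge\chi\,\omega(\eps)/100.
\]
\end{enumerate}
\end{theorem}

The two models in (i) may have different latent spaces. When $\eps=0$ and $\F_1$ separates probability laws, as it does for total variation and the Wasserstein distance, the whole counterfactual law is identified. The proof rests on a statement about two families of vectors, for which $\F_0$ and $\F_1$ may be arbitrary index sets.

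\begin{definition}
A \emph{configuration} is a pair of maps $A_0,A_1$ from $\F_0,\F_1$ to the unit ball of a real Hilbert space. A pair $(f,g)$ is an \emph{$\eta$-match} if $\|A_0f-A_1g\|\le\eta$. The configuration is \emph{$\eta$-balanced} if every $f\in\F_0$ and every $g\in\F_1$ belongs to an $\eta$-match.
\end{definition}

\begin{theorem}\label{thm:match}
Let $0<\eta\le1$, and let $(A_0,A_1)$ and $(\tilde A_0,\tilde A_1)$ be $\eta$-balanced configurations with
\[
\sup_{f\in\F_0,\,g\in\F_1}\bigl|\langle A_0f,A_1g\rangle-\langle\tilde A_0f,\tilde A_1g\rangle\bigr|\le\delta .
\]
Then every $\eta$-match $(f,g)$ of the second configuration satisfies
\[
\|A_0f-A_1g\|\le C\bigl\{\omega(\eta)+\sqrt\delta\bigr\},
\]
where $C$ is a universal constant. If $\delta=0$, one may take $C=10$.
\end{theorem}

To prove this, we take partners alternately in the two configurations. The resulting bounded sequence nearly solves a linear recursion with a self-adjoint coefficient. A disagreement between the configurations would make it grow exponentially, either forward or backward. For $\eta=\delta=0$, this use of boundedness and symmetry is in the spirit of the theory of symmetrizable operators \citep{lax}. The square root of $\delta$ is familiar from perturbation bounds for square roots of positive operators \citep{powers}.

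\paragraph*{Why a norm must be preserved}
One might hope to allow a larger family of trends. If the same assumption is to apply between any two dates, it is natural to ask that the family be closed under composition and inversion. For linear trends, there is then no room beyond parallel distances.

\begin{proposition}\label{prop:group}
Let $\mathcal G$ be a group of invertible $d\times d$ matrices. Consider the models that satisfy Assumption~\ref{ass:latent} with $\chi=1$, have outcomes in the Euclidean unit ball, and obey
\[
\E[Y_1\mid U]-\E Y_1=V\bigl(\E[Y_0\mid U]-\E Y_0\bigr)\quad\text{for some }V\in\mathcal G.
\]
The mean of $\mu_1^\dagger$ has a uniformly consistent estimator over these models, based on independent samples from $P$ and $\mu_0^\star$, if and only if $\mathcal G$ preserves a norm on $\R^d$.
\end{proposition}

\subsection{Estimation from samples}

Suppose that all features are bounded by one. We observe $n$ independent control pairs and $m$ independent draws from $\mu_0^\star$. Let $\hat\mu_0,\hat\mu_1,\hat\mu_0^\star$ be the empirical laws, and let $\hat\Gamma(f,g)$ be the empirical covariance of $f(Y_0)$ and $g(Y_1)$.

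Among all $\eta\in[0,1]$ and all $\eta$-balanced configurations in $\ell^2$, choose a pair that minimizes
\begin{equation}\label{eq:criterion}
\omega(\eta)+\sup_{f,g}\bigl|\langle\tilde A_0f,\tilde A_1g\rangle-\hat\Gamma(f,g)\bigr|^{1/2}
\end{equation}
to within $1/n$. For each $g\in\F_1$, take an $\eta$-match $(\hat f_g,g)$ in that configuration and set
\[
\hat\theta(g)=\hat\mu_1(g)+\hat\mu_0^\star(\hat f_g)-\hat\mu_0(\hat f_g).
\]
The estimator uses neither $\eps$ nor $\chi$. With independent random signs $\sigma_i$, define the Rademacher complexity
\[
R_n=\max_{t=0,1}\ \E\sup_{f\in\F_t}\frac1n\sum_{i=1}^n\sigma_if(Y_{it}).
\]
Define $R_m^\star$ in the same way from $\F_0$ and the treated sample. We assume that the classes are pointwise measurable, and read risks as outer expectations where needed.

\begin{proposition}\label{prop:upper}
Under Assumptions~\ref{ass:latent} and~\ref{ass:pd} with $\eps\le1/4$, and for a universal constant $C$,
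\[
\E\sup_{g\in\F_1}\bigl|\hat\theta(g)-\mu_1^\dagger(g)\bigr|\le C\Bigl\{R_n+R_m^\star+\chi\bigl(\omega(\eps)+\sqrt{R_n}+1/n\bigr)\Bigr\}.
\]
If $\xi_0$ and $\xi_1$ are allowed to be dependent, the bound holds with $\sqrt{R_n+\kappa}$ in place of $\sqrt{R_n}$, where $\kappa=\sup_{f,g}|\E\Cov(f(Y_0),g(Y_1)\mid U)|$.
\end{proposition}

For kernel distances the estimator has a closed form. Let $\F_t$ be the unit ball of a reproducing kernel Hilbert space whose kernel is bounded by one. Take the singular value decomposition
\[
\hat\Gamma(f,g)=\sum_js_j\langle f,\alpha_j\rangle\langle g,\beta_j\rangle,\qquad0<s_j\le1 .
\]
The configuration $\tilde A_0f=(\sqrt{s_j}\langle f,\alpha_j\rangle)_j$, $\tilde A_1g=(\sqrt{s_j}\langle g,\beta_j\rangle)_j$ makes \eqref{eq:criterion} vanish, and we may take $\hat f_g=\sum_j\langle g,\beta_j\rangle\alpha_j$. This is the orthogonal Procrustes solution \citep{schonemann}, and it inverts no singular value. Here $R_n\le n^{-1/2}$, so the sampling error is $O(n^{-1/4}+m^{-1/2})$ in every dimension.

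The square root in Proposition~\ref{prop:upper} is unavoidable. For total variation on $J$ points we have $R_n\le\sqrt{J/n}$, and the following bound matches.

\begin{proposition}\label{prop:lower}
Let the outcomes take $J$ values, with $J$ even and $J\le n$. Use total variation, with $\eps=0$ and $\chi=1$. For every estimator $\hat\theta$, even one that knows $\mu_0^\star$, there is a model in which
\[
\E\sup_{g\in\F_1}\bigl|\hat\theta(g)-\mu_1^\dagger(g)\bigr|\ge\tfrac1{10}(J/n)^{1/4}.
\]
\end{proposition}

For $J=2$, total variation is itself a kernel distance. The rate $n^{-1/4}$ is therefore optimal over kernel distances as well.

\section{Two Stylized Examples}

\subsection{Two latent types}\label{sec:types}

Let $U$ be a fair sign among controls and have mean $b\ne0$ among the treated. We can write $Q_t(u)=\mu_t+u\lambda_t$ for signed measures $\lambda_t$ of total mass zero, which we take to be nonzero. Then
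\[
P=\mu_0\otimes\mu_1+\lambda_0\otimes\lambda_1,\qquad\mu_0^\star=\mu_0+b\lambda_0,\qquad\mu_1^\dagger=\mu_1+b\lambda_1 .
\]
The data determine $(\lambda_0,\lambda_1,b)$ only up to $(c\lambda_0,\lambda_1/c,b/c)$. This change multiplies the counterfactual gap by $c^{-2}$, so one number is missing.

Parallel distances supply the single equation $\|\lambda_0\|_{\F_0}=\|\lambda_1\|_{\F_1}$. Parallel distributions require $\lambda_0=\lambda_1$. An invertible trend requires that $d\lambda_t/d\mu_t$ have the same law under $\mu_t$ in both periods. For general outcomes, each of these two alternatives imposes infinitely many equations to determine the one number.

For instance, fix $0<a<1$. Let $Y_0$ be a sign with conditional mean $aU$. Let $Y_1=U\zeta$, where $\zeta\ge0$ is an independent shock of unknown law that is positive with probability $a$. Both $\lambda_t$ have total variation $a$, so $\eps=0$. Yet no map or Markov kernel carries $Q_0(u)$ to $Q_1(u)$ for both values of $u$. Indeed, the laws $Q_0(\pm1)$ are mutually absolutely continuous, and the laws $Q_1(\pm1)$ are not.

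\subsection{Discrete multivariate outcomes}

\citet{torous} suggest that bounds should be available for discrete vector outcomes. In a panel, Theorem~\ref{thm:main} provides such bounds.

\begin{proposition}\label{prop:round}
Let $Z_t=T_t(U+\xi_t)\in\R^d$ as in model (c), and let $Y_t$ be $Z_t$ rounded to the nearest point of $s\mathbb Z^d$. Suppose that the conditional densities $q_{t,u}$ of $Z_t$ satisfy $\sum_{i,j}\|\partial_{ij}q_{t,u}\|_{L^1}\le B$. Then Assumption~\ref{ass:pd} holds for total variation with $\eps=C_dBs^2$, where $C_d$ depends only on $d$.
\end{proposition}

For fixed $d$, $B$ and $\chi$, the identified set for the joint law of the rounded counterfactual outcomes thus has diameter $O(s^2\sqrt{\log(1/s)})$ as $s\to0$.

\section{Discussion}

We have shown that a two-period panel of controls turns an assumption about the size of gaps into identification of the counterfactual. The worst-case cost of violating the assumption by $\eps$ is of order $\eps\sqrt{\log(1/\eps)}$, uniformly over outcome spaces and distances.

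The result has three main limitations. It needs linked control observations and a restriction on their serial dependence, whereas \citet{torous} need only repeated cross-sections. The choice of distance is a substantive assumption, and different distances can give different answers. Finally, we have an efficient way to minimize \eqref{eq:criterion} only for kernel distances. An efficient algorithm for total variation or the Wasserstein distance remains to be found.

\appendix

\section{Proofs}\label{app:proofs}

Throughout, $C$ denotes a universal constant that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:hausdorff}}

Let $s_t(v)=\sup_{f\in\F_t}\langle v,A_tf\rangle$ for $v\in L_0^2(\nu)$. These functions are positively homogeneous and $1$-Lipschitz. By \eqref{eq:basic}, Assumption~\ref{ass:pd} says that $|s_1(v)-s_0(v)|\le\eps\|v\|$ when $v=w-1$. Positive multiples of such vectors include all bounded functions of mean zero. These are dense, so the inequality holds for every $v$.

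Take $x\in A_1\F_1$, let $p$ be its projection onto the closure of the convex set $A_0\F_0$, and put $v=x-p$. Then $s_0(v)=\langle v,p\rangle$ and $s_1(v)\ge\langle v,x\rangle$. Hence $\|v\|^2\le\eps\|v\|$. Exchanging the periods completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ot}}

View $A_t$ as a linear map on $\R^{d_t}$, so that $\Gamma^\top=A_1^*A_0$ and $\Sigma=A_1^*A_1$. Lemma~\ref{lem:hausdorff} and compactness give $A_0K_0=A_1K_1$. In particular, $\Ran A_0=\Ran A_1$. Applying $A_1^*$ yields
\[
\Gamma^\top K_0=\Sigma K_1,\qquad\Ran\Gamma^\top=\Ran\Sigma .
\]
Thus $\Sigma=\Sigma\Pi$, and $\Sigma$ restricts to a linear bijection of $\Ran\Gamma^\top$ that maps $\Pi K_1$ onto $\Gamma^\top K_0$. It therefore pushes one uniform law to the other. It is also the gradient of the convex function $b\mapsto\frac12\langle b,\Sigma b\rangle$, so it is the Brenier map by Theorem~\ref{thm:brenier}.

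Given $b\in\R^{d_1}$, put $a=(\Gamma^+)^\top\Sigma b$. Then $\Gamma^\top a=\Sigma b$, that is, $A_1^*(A_0a-A_1b)=0$. The vector $A_0a-A_1b$ lies in $\Ran A_1$, so it vanishes. The second identity in \eqref{eq:basic} now gives
\[
\langle b,\mu_1^\dagger(\phi_1)-\mu_1(\phi_1)\rangle=\langle a,\mu_0^\star(\phi_0)-\mu_0(\phi_0)\rangle .
\]
Since $b$ is arbitrary, this is the stated formula. \qed

\subsection{Proof of Theorem~\ref{thm:match}}

\emph{Step 1: a recursion.} Put $f_0=f$ and $g_0=g$. Both configurations are $\eta$-balanced. We can therefore choose $g_1,f_1,g_2,\dots$ and then $f_{-1},g_{-1},f_{-2},\dots$ in turn, so that for all $j\in\mathbb Z$,
\[
\|A_0f_j-A_1g_{j+1}\|\le\eta,\qquad\|\tilde A_0f_j-\tilde A_1g_j\|\le\eta .
\]
In the direct sum of the two Hilbert spaces, let $x_j=(A_1g_j,\tilde A_1g_j)$. Then $\|x_j\|^2\le2$ and
\begin{equation}\label{eq:goal}
\|A_0f-A_1g\|\le\eta+\|x_1-x_0\| .
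\end{equation}
Let $\mathcal K$ be the closed span of the $x_j$, and let $\Pi_{\mathcal K}$ be the orthogonal projection onto it. For $(a,b)\in\mathcal K$, define $H(a,b)=\Pi_{\mathcal K}(-a,b)$. This is a self-adjoint operator on $\mathcal K$ with $\|H\|\le1$, and
\[
(1-H)(a,b)=2\Pi_{\mathcal K}(a,0),\qquad(1+H)(a,b)=2\Pi_{\mathcal K}(0,b).
\]
It follows that
\begin{equation}\label{eq:rec}
\tfrac12(1-H)x_{j+1}-\tfrac12(1+H)x_j=\Pi_{\mathcal K}(A_1g_{j+1},-\tilde A_1g_j)=e_j+r_j,
\end{equation}
where $r_j=\Pi_{\mathcal K}(A_0f_j,-\tilde A_0f_j)$ and $e_j$ is the remainder. The choice of the sequence and the hypothesis on inner products give
\begin{equation}\label{eq:errors}
\|e_j\|\le\sqrt2\,\eta,\qquad|\langle r_j,x_i\rangle|\le\delta\qquad(i,j\in\mathbb Z).
\end{equation}

\emph{Step 2: the case $\delta=0$.} Here $r_j=0$, because $r_j$ lies in $\mathcal K$ and is orthogonal to every $x_i$. For $0<t\le1$, let $E_t$ be the spectral projection of $H$ for $[t,1]$. Applying it to \eqref{eq:rec} gives
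\[
(1+t)\|E_tx_j\|\le(1-t)\|E_tx_{j+1}\|+2\sqrt2\,\eta .
\]
The supremum of $\|E_tx_j\|$ over $j$ is finite, so it is at most $\sqrt2\eta/t$. The same bound holds for the interval $[-1,-t]$, with the roles of $j$ and $j+1$ exchanged. By the spectral theorem,
\[
\|Hx_j\|^2=\int_0^12t\,\|\mathbf 1_{\{|H|\ge t\}}x_j\|^2\,dt
\le\int_0^\eta4t\,dt+\int_\eta^1\frac{8\eta^2}{t}\,dt\le8\,\omega(\eta)^2 .
\]
Equation \eqref{eq:rec} at $j=0$ reads $x_1-x_0=Hx_1+Hx_0+2e_0$. Hence $\|x_1-x_0\|\le6\sqrt2\,\omega(\eta)$, and \eqref{eq:goal} gives the bound $10\,\omega(\eta)$.

\medskip
\emph{Step 3: smoothing.} When $\delta>0$, the error $r_j$ is small only against combinations of the $x_i$ whose coefficients have a controlled $\ell^1$ norm. We therefore replace spectral projections by binomial averages. For a sequence $z$, let
\[
(Dz)_j=\frac{z_{j+1}-z_j}2,\qquad(Sz)_j=\frac{z_{j+1}+z_j}2,\qquad z_{p,k}=(D^pS^kz)_{-\lfloor(p+k)/2\rfloor}.
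\]
The operator $S^2-D^2$ is the shift, and \eqref{eq:rec} says that $Dx=HSx+e+r$. Therefore
\begin{align}
z_{p,k+2}&=z_{p,k}+z_{p+2,k},\label{eq:heat}\\
x_{p+1,k}&=Hx_{p,k+1}+e_{p,k}+r_{p,k}\qquad(p+k\text{ even}).\label{eq:smooth}
\end{align}
Binomial probabilities are unimodal, so the coefficients of $DS^k$ have $\ell^1$ norm $\max_i2^{-k}\binom ki\le(k+1)^{-1/2}$. For $p\ge1$, split $S^k$ into $p$ factors of degree at least $\lfloor k/p\rfloor$. This shows that the coefficients of $D^pS^k$ have $\ell^1$ norm at most $\{p/(k+1)\}^{p/2}$. For $p=0$ the norm is one.

From now on $k$ is even and $\rho=(k+1)^{-1/2}$. For $0\le p,q\le5$ and $k',k''\ge k$, the bounds \eqref{eq:errors} imply
\begin{equation}\label{eq:sizes}
\|x_{p,k'}\|\le C\rho^p,\qquad\|e_{p,k'}\|\le C\eta\rho^p,\qquad|\langle r_{p,k'},x_{q,k''}\rangle|\le C\delta\rho^{p+q}.
\end{equation}

\emph{Step 4: third differences.} Put $y=x_{3,k+2}$, $y'=x_{4,k+1}$ and $y''=x_{5,k}$. By \eqref{eq:heat} and \eqref{eq:smooth},
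\[
x_{3,k}=y-y'',\qquad y'=Hy+e_{3,k+1}+r_{3,k+1},\qquad y''=Hy'+e_{4,k}+r_{4,k}.
\]
Pair the last identity with $y$, move $H$ across, and substitute the middle identity for $Hy$. By \eqref{eq:sizes},
\[
\langle y'',y\rangle\ge\|y'\|^2-C\bigl(\eta\rho^3\|y'\|+\eta\rho^4\|y\|+\delta\rho^7\bigr).
\]
Pairing the last identity with $y''$ instead, and using $2ab\le a^2+b^2$, gives
\[
\|y''\|^2\le\bigl(\|y'\|+C\eta\rho^4\bigr)^2+C\delta\rho^9 .
\]
Expand $\|y-y''\|^2$ and use $-\|y'\|^2+C\eta\rho^3\|y'\|\le C^2\eta^2\rho^6/4$. We obtain
\[
\|x_{3,k}\|^2\le\|x_{3,k+2}\|^2+C\bigl(\eta\rho^4\|x_{3,k+2}\|+\eta^2\rho^6+\delta\rho^7\bigr).
\]
Let $s$ be the supremum of $\|x_{3,k'}\|$ over even $k'\ge k$. By \eqref{eq:sizes}, it is finite and $x_{3,k'}\to0$. Summing the last inequality from any such $k'$ to infinity yields $s^2\le C(\eta\rho^2s+\eta^2\rho^4+\delta\rho^5)$. Hence
\begin{equation}\label{eq:third}
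\|x_{3,k}\|^2\le C\bigl(\eta^2\rho^4+\delta\rho^5\bigr).
\end{equation}

\emph{Step 5: first differences.} Put $u_k=x_{1,k}-e_{0,k}$, $v=u_{k+2}-u_k$ and $z=x_{2,k+1}$. By \eqref{eq:heat} and \eqref{eq:smooth},
\[
v=x_{3,k}-e_{2,k}=Hz+r_{2,k},\qquad z=Hx_{1,k+2}+e_{1,k+1}+r_{1,k+1}.
\]
Write $b_k=\eta^2\rho^2+\delta\rho^3$. By \eqref{eq:sizes} and \eqref{eq:third}, $\|v\|^2\le C\rho^2b_k$. Consequently,
\[
|\langle v,e_{0,k+2}\rangle|\le C\eta\rho\sqrt{b_k}\le Cb_k .
\]
Moving $H$ across as before,
\[
\langle v,x_{1,k+2}\rangle\ge\|z\|^2-C\eta\rho\|z\|-C\delta\rho^3\ge-Cb_k .
\]
Combining these bounds,
\[
\|u_k\|^2=\|u_{k+2}\|^2-2\langle v,u_{k+2}\rangle+\|v\|^2\le\|u_{k+2}\|^2+C\Bigl\{\frac{\eta^2}{k+1}+\frac{\delta}{(k+1)^{3/2}}\Bigr\}.
\]
Choose an even $K$ between $\eta^{-2}$ and $3\eta^{-2}$. Then $\|u_K\|\le C\eta$ by \eqref{eq:sizes}. Summing over even $k<K$ gives $\|u_0\|^2\le C\{\omega(\eta)^2+\delta\}$. Since $x_1-x_0=2(u_0+e_0)$, the claim follows from \eqref{eq:goal}. \qed

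\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (i).} Fix $\eta\in(\eps,1]$. By Lemma~\ref{lem:hausdorff}, the two models define $\eta$-balanced configurations. By \eqref{eq:basic}, their cross inner products agree. Given $g\in\F_1$, choose an $\eta$-match $(f,g)$ for the second model. Theorem~\ref{thm:match} gives $\|A_0f-A_1g\|\le10\,\omega(\eta)$ in the first. The expression in braces in \eqref{eq:did} is the same in both models, so
\[
|\mu_1^\dagger(g)-\tilde\mu_1^\dagger(g)|\le10\chi\,\omega(\eta)+\chi\eta\le11\chi\,\omega(\eta).
\]
Let $\eta$ decrease to $\eps$.

\medskip
\emph{Part (ii).} We may assume that $\eps>0$. The construction uses exponential functions at $N$ different scales. Shifting an exponential rescales it, except at a boundary point. A Hadamard matrix makes the $N$ boundary errors cost about as much as one.

Let $N$ be the largest element of $\{1,4,16,\dots\}$ with $4^{-N}\ge\eps$. Then $\log(e/\eps)\le1+4N\log4\le7N$. Let $W$ be the $N\times N$ tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$. It is symmetric, has entries $\pm1$, satisfies $W^2=NI$, and has row sums $\sqrt N$.

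Let $\nu$ be uniform on $\mathcal U=\{\pm1\}\times\{1,\dots,N\}$, and put $\psi_i(\sigma,j)=\sigma W_{ij}$ for $1\le i\le N$. These functions are orthonormal, have mean zero and take values $\pm1$. For every $u\in\mathcal U$,
\begin{equation}\label{eq:hadamard}
\Bigl|\sum_i\psi_i(u)\Bigr|=\sqrt N,\qquad\int\Bigl|\sum_i\psi_i(u)\psi_i(u')\Bigr|\,\nu(du')=1 .
\end{equation}
Set $L=2^N$, $\tau_i=2^{-i}$ and $a=\eps L/3$. Both outcome spaces are $\{0,\dots,L-1\}\times\mathcal U$, and densities are taken with respect to the uniform law. Put $\varphi_i(l,u')=e^{-l\tau_i}\psi_i(u')$. Given numbers $c_1,\dots,c_N$, define the conditional densities of $Y_0$ and $Y_1$, and the treated group, by
\begin{gather*}
q_{0,u}=1+a\sum_ic_i^{-1}\psi_i(u)\varphi_i,\qquad q_{1,u}=1+a\sum_ic_i\psi_i(u)\varphi_i,\\
w^\star=1+\frac{\chi}{2\sqrt N}\sum_ic_i\psi_i .
\end{gather*}
The first model has $c_i=1$, and the second has $c_i=e^{\tau_i/2}$. The functions $q_{t,u}$ are densities, because each $\varphi_i$ has mean zero and $aNe^{1/4}\le N2^{-N}e^{1/4}/3<1$. Since $\sum_i|c_i-1|\le1$, the first identity in \eqref{eq:hadamard} gives $|w^\star-1|\le\chi\le1$. Thus Assumption~\ref{ass:latent} holds.

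In both models, $P$ has density $1+a^2\sum_i\varphi_i\otimes\varphi_i$ and $\mu_0^\star$ has density $1+\frac{\chi a}{2\sqrt N}\sum_i\varphi_i$. The observable laws therefore agree.

The first model has $q_{0,u}=q_{1,u}$, so it satisfies Assumption~\ref{ass:pd}. In the second, $q_{1,u}(l+1,u')=q_{0,u}(l,u')$ for $l<L-1$, while
\[
q_{1,u}(0,u')-q_{0,u}(L-1,u')=a\sum_i(1+\gamma_i)\psi_i(u)\psi_i(u'),\qquad1+\gamma_i=e^{\tau_i/2}(1-e^{-L\tau_i}).
\]
Here $\sum_i|\gamma_i|\le1+e^{1/4}\sum_{j\ge0}e^{-2^j}\le2$. By \eqref{eq:hadamard}, the cyclic shift of $l$ carries $Q_0(u)$ to within $3a/L=\eps$ of $Q_1(u)$ in total variation, for every $u$. The shift is a bijection, so this model is of type (d) and satisfies Assumption~\ref{ass:pd}.

Finally, the two counterfactual densities differ by
\[
\frac{\chi a}{2\sqrt N}\sum_i(e^{\tau_i}-1)e^{-l\tau_i}\psi_i(u').
\]
For any coefficients $\beta_j$ and any $i$, integration against $\psi_i$ shows that $\int|\sum_j\beta_j\psi_j|\,d\nu\ge|\beta_i|$. For the $2^{i-1}$ values of $l$ with $2^{i-1}\le l<2^i$, we have $(e^{\tau_i}-1)e^{-l\tau_i}\ge2^{-i}/e$. Summing over $l$ gives
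\[
\|\mu_1^\dagger-\tilde\mu_1^\dagger\|_{\F_1}\ge\frac{\chi a}{2\sqrt N}\cdot\frac1L\cdot\frac N{2e}=\frac{\chi\eps\sqrt N}{12e}\ge\frac{\chi\,\omega(\eps)}{12e\sqrt7}\ge\frac{\chi\,\omega(\eps)}{100}.
\]
This proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:group}}

Suppose that $\mathcal G$ preserves a norm. Scale that norm so that its dual unit ball lies in the Euclidean unit ball, and let $\F_0=\F_1$ consist of the linear functions in this dual ball. Assumption~\ref{ass:pd} then holds with $\eps=0$. Also $R_n\le n^{-1/2}$ and $R_m^\star\le m^{-1/2}$. Proposition~\ref{prop:upper}, proved next, gives a uniformly consistent estimator of each coordinate of the mean.

Now suppose that $\mathcal G$ preserves no norm. Then it is unbounded, since otherwise $x\mapsto\sup_{V\in\mathcal G}|Vx|$ would be an invariant norm. Choose $V_k\in\mathcal G$ and $a_k\to0$ such that $b_k=V_ka_k$ is a unit vector and $|a_k|\le1$. Let $U$ be a fair sign and let $w^\star(u)=1+u$.

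In one model, $Y_1=Ub_k$ and $Y_0=\pm a_k/|a_k|$ with $\E[Y_0\mid U]=Ua_k$. In another, $Y_1=\pm b_k$ and $Y_0=\pm a_k/|a_k|$, with fair signs that are independent of each other and of $U$. Both models belong to the class. Their counterfactual means are $b_k$ and $0$. The law of each observation differs between them by $|a_k|$ in total variation. Letting $k\to\infty$ shows that the minimax expected Euclidean error is at least $1/2$ for all sample sizes. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $\hat\delta=\sup_{f,g}|\hat\Gamma(f,g)-\langle A_0f,A_1g\rangle|$, where $(A_0,A_1)$ is the true configuration. By Lemma~\ref{lem:hausdorff}, this configuration is $\eta$-balanced for every $\eta>\eps$. The chosen pair therefore has criterion value at most $\omega(\eps)+\hat\delta^{1/2}+1/n$.

Apply Theorem~\ref{thm:match} to the true and the chosen configurations. Use the larger of their two balance parameters, and let $\delta$ be the sum of their two errors in fitting $\hat\Gamma$. Letting the true balance parameter decrease to $\eps$ gives
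\[
\sup_g\|A_0\hat f_g-A_1g\|\le C\bigl\{\omega(\eps)+\hat\delta^{1/2}+1/n\bigr\}.
\]
By \eqref{eq:did}, the error $\sup_g|\hat\theta(g)-\mu_1^\dagger(g)|$ is at most $\chi$ times this bound, plus
\[
\|\hat\mu_0-\mu_0\|_{\F_0}+\|\hat\mu_1-\mu_1\|_{\F_1}+\|\hat\mu_0^\star-\mu_0^\star\|_{\F_0}.
\]
By symmetrization, the last sum has expectation at most $4R_n+2R_m^\star$.

It remains to bound $\hat\delta$. Let $\hat P$ be the empirical law of the control pairs. The law of total covariance and the boundedness of the features give
\[
\hat\delta\le\kappa+\sup_{f,g}\bigl|(\hat P-P)(f\otimes g)\bigr|+\|\hat\mu_0-\mu_0\|_{\F_0}+\|\hat\mu_1-\mu_1\|_{\F_1},
\]
with $\kappa=0$ under Assumption~\ref{ass:latent}. Write $4fg=(f+g)^2-(f-g)^2$, and note that $x\mapsto x^2$ is $4$-Lipschitz on $[-2,2]$. By the contraction inequality \citep[Theorem~4.12]{ledoux}, composition with an $L$-Lipschitz function that vanishes at zero multiplies the expected absolute supremum of a Rademacher process by at most $2L$. Together with symmetrization, this yields $\E\hat\delta\le\kappa+CR_n$. Jensen's inequality completes the proof. \qed

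\subsection{Proof of Proposition~\ref{prop:lower}}

We use Assouad's method \citep[Chapter~2]{tsybakov}. Label the outcomes by $(j,s)\in\{1,\dots,J/2\}\times\{\pm1\}$. Let $U$ be a fair sign, let $w^\star(u)=1+u$, and put $a=\frac12(J/n)^{1/4}\le\frac12$. For $\vartheta\in\{\pm1\}^{J/2}$, let $Y_0$ and $Y_1$ have conditional densities $1+aus$ and $1+au\vartheta_js$ with respect to the uniform law. These differ by a relabeling, so $\eps=0$. The law $\mu_0^\star$ does not depend on $\vartheta$.

The panel density at $((j,s),(j',s'))$ is $1+a^2\vartheta_{j'}ss'$, which is at least $3/4$. Flipping one coordinate of $\vartheta$ changes it in chi-squared divergence by at most
\[
\frac2J\cdot\frac{4a^4}{3/4}=\frac2{3n}.
\]
The Kullback--Leibler divergence between the two sample laws is thus at most $2/3$. Put the uniform prior on $\vartheta$. By Pinsker's inequality, any guess of a coordinate is wrong with probability at least $(1-\sqrt{1/3})/2>1/5$.

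The counterfactual density is $1+a\vartheta_js$, so each wrong coordinate contributes $4a/J$ to the total variation error. Any estimator with values in this family therefore has average risk at least $\frac J2\cdot\frac15\cdot\frac{4a}J=\frac{2a}5$. Replacing an arbitrary $\hat\theta$ by the nearest member of the family at most doubles its loss. Its average risk is hence at least $a/5=\frac1{10}(J/n)^{1/4}$. \qed

\subsection{Proof of Proposition~\ref{prop:round}}

Consider the Markov kernel that sends a grid point $z$ to the density $y\mapsto s^{-d}\prod_i(1-|y_i-z_i|/s)_+$. For a density $q$, let $\bar q$ be the result of rounding and then applying this kernel.

For fixed $y$, the weights $\prod_i(1-|y_i-z_i|/s)_+$ sum to one over $z$ and have barycenter $y$. Thus $\bar q(y)=\E q(y+V_y)$, where $V_y$ has mean zero, is supported in $[-3s/2,3s/2]^d$, and has density at most $s^{-d}$. Taylor's formula and Fubini's theorem give
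\begin{align*}
\|\bar q-q\|_{L^1}&\le s^{-d}\int_{|v|_\infty\le3s/2}\|q(\cdot+v)-q-v\cdot\nabla q\|_{L^1}\,dv\\
&\le\tfrac98\,3^ds^2\sum_{i,j}\|\partial_{ij}q\|_{L^1}.
\end{align*}
Put $C_d=\frac98\,3^d$, apply this bound to $q_{t,u}$, and integrate against $|w-1|\,d\nu$. Markov kernels contract total variation. It follows that rounding lowers the norm of the gap of $w$ by an amount between $0$ and $C_dBs^2\|w-1\|_{L^2(\nu)}$ in each period. Before rounding, the two norms are equal because the maps $T_t$ are injective. This proves the claim. \qed

\end{document}
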